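\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,times,amssymb,amsmath,algorithmic,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\smax}{smax}
\DeclareMathOperator{\smin}{smin}

\begin{document}
\title{Affine Invariant Acceleration without Convexity,\\ and its Optimality on Every Symmetric Body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D'Aspremont, Guzm\'an and Jaggi proved an affine invariant complexity bound for minimizing H\"older smooth convex functions over a convex body, and showed that it is nearly optimal on $\ell_p$ balls. We show that the same bound holds for star-convex and quasar-convex objectives, with arbitrary convex constraints and in any norm. A randomized method attains it with no logarithmic loss, using one gradient and one prox step per iteration. A deterministic method loses less than one logarithm and adapts to the H\"older exponent, the H\"older constant and the quasar-convexity parameter. We then prove that, for deterministic methods on this class, the constant in the bound is optimal on every symmetric convex body, up to a polylogarithmic factor in the dimension.
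\end{abstract}
\maketitle

\section{Introduction}
This paper studies the first-order oracle complexity of the problem
\begin{equation}\label{eq:pb}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in Q,
\end{array}
\end{equation}
where $Q\subset\reals^n$ is a convex body and $\nabla f$ is H\"older continuous with exponent $\sigma-1\in(0,1]$ and constant $L$. For convex $f$, d'Aspremont, Guzm\'an and Jaggi \cite{AGJ}, building on \cite{Nes83,NN85,Nes15}, reach precision $\varepsilon$ in
\begin{equation}\label{eq:agj}
O\left(\left(\frac{L\,D_{p,Q}^{\sigma/p}}{\varepsilon}\right)^{1/\nu}\right)
\quad\mbox{iterations,}\qquad \nu\triangleq\sigma-1+\frac{\sigma}{p},
\end{equation}
where $D_{p,Q}$ is the least variation over $Q$ of a $p$-uniformly convex prox function. The bound is affine invariant when the norm is the gauge of $Q$. For $\sigma=p=2$ it reads $O(\sqrt{L\Delta_Q/\varepsilon})$, where $\Delta_Q$ is the regularity constant of \cite{JN08}. The lower bounds of \cite{GN15} show that \eqref{eq:agj} is nearly optimal on $\ell_p$ balls, and \cite{AGJ} leaves other feasible sets open.

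We extend this result to $\gamma$-quasar-convex functions, which are only required to satisfy
\begin{equation}\label{eq:quasar}
\ip{\nabla f(x)}{x-x^\star}\geq\gamma\,(f(x)-f(x^\star)),\qquad x\in Q,
\end{equation}
for one solution $x^\star$ of \eqref{eq:pb} and some $\gamma\in(0,1]$. The case $\gamma=1$ is star-convexity, and contains all convex functions. We show that \eqref{eq:agj} holds with $\gamma^\sigma\varepsilon$ in place of $\varepsilon$, and that on this class $D_{p,Q}$ is the right constant for every symmetric body, up to logarithms.

Acceleration under \eqref{eq:quasar} has mostly been obtained without constraints. In Euclidean space, Hinder, Sidford and Sohoni \cite{HSS} use a binary search to get $O(\gamma^{-1}\varepsilon^{-1/2}\log(1/\gamma\varepsilon))$ oracle calls, and prove a lower bound of order $\gamma^{-1}\varepsilon^{-1/2}$. Wang and Wibisono \cite{WW23} remove the logarithm with the randomized, ``continuized'' scheme of \cite{Even21}. Lezane, Langer and Koolen \cite{LLK} extend the binary search to other norms and to H\"older gradients. Constraints were handled by Mart\'inez-Rubio \cite{MR25}, for Euclidean smoothness and up to logarithmic factors, with an inexact proximal point method.

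Section~\ref{s:upper} treats constraints, norms and H\"older exponents together. Its first method is randomized and has no logarithmic factor (Theorem~\ref{th:rand}). Its second method is deterministic, and needs none of $L$, $\sigma$, $\gamma$ or $\varepsilon$ as input (Theorem~\ref{th:det}). In the Euclidean case it makes $O(\gamma^{-1}\varepsilon^{-1/2}\sqrt{\log(1/\gamma\varepsilon)})$ oracle calls, which also improves on the logarithm in \cite{HSS}.

Section~\ref{s:lower} proves a lower bound valid on any feasible set (Theorem~\ref{th:lower}). It is written in terms of the sequential fat-shattering dimension of \cite{RST15}. The smaller, non-sequential dimension was used for nonsmooth lower bounds in \cite{SS12}. The sequential one appears in the nonsmooth upper bounds of \cite{BGMM}, and in lower bounds for chasing nested sets in \cite{MG26}. We relate it to $D_{p,Q}$, and conclude that on no symmetric body can a deterministic method improve the constant in the bound by more than a polylogarithmic factor (Theorem~\ref{th:opt}). Section~\ref{s:lp} specializes to $\ell_p$ balls, where the bounds also match in $\gamma$.

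\section{Objectives \& Prox Functions}\label{s:setup}
Throughout, $Q\subset\reals^n$ is compact and convex with nonempty interior, $\|\cdot\|$ is a norm with dual $\|\cdot\|_*$, and $R$ is the diameter of $Q$. We fix $\sigma\in(1,2]$ and $p\in[2,\infty)$. The letters $c,C$ denote positive constants depending only on $\sigma$ and $p$, which may change from line to line. An oracle call at $x\in Q$ returns $f(x)$ and $\nabla f(x)$.

\begin{definition}
$\mathcal F^{\sigma}_{\gamma}(Q,L)$ is the class of differentiable functions satisfying \eqref{eq:quasar} for some minimizer $x^\star$ over $Q$, and such that $\|\nabla f(x)-\nabla f(y)\|_*\leq L\|x-y\|^{\sigma-1}$ on $Q$.
\end{definition}

We write $f^\star=f(x^\star)$. Integrating along a segment gives
\begin{equation}\label{eq:taylor}
|f(y)-f(x)-\ip{\nabla f(x)}{y-x}|\leq L\|y-x\|^\sigma,\qquad x,y\in Q.
\end{equation}

\begin{definition}[\cite{AGJ}]
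A continuous convex function $\Psi:Q\to\reals$ is $p$-uniformly convex if
\[
\Psi(y)\geq\Psi(x)+\ip{g}{y-x}+\tfrac1p\|y-x\|^p
\]
for every interior point $x$, every $g\in\partial\Psi(x)$ and every $y\in Q$. Its variation is $\max_Q\Psi-\min_Q\Psi$, and $D_{p,Q}$ is the infimum of this variation over all such $\Psi$.
\end{definition}

The algorithms below use one such $\Psi$, with variation $D$. Applying the definition at a midpoint, and using continuity at the boundary, we get
\[
\tfrac12\Psi(x)+\tfrac12\Psi(y)\geq\Psi\left(\tfrac{x+y}2\right)+\tfrac1p\left\|\tfrac{x-y}2\right\|^p,\qquad x,y\in Q.
\]
It follows that $R^p\leq CD$. It also follows that if $\Phi-\Psi$ is affine and $z$ minimizes $\Phi$ over a convex set $K\subset Q$, then
\begin{equation}\label{eq:growth}
\Phi(u)\geq\Phi(z)+\mu\|u-z\|^p,\qquad u\in K,\qquad\mbox{where }\mu\triangleq2^{1-p}/p.
\end{equation}
Both algorithms are defined in terms of $Q$, $\|\cdot\|$ and $\Psi$ alone. As in \cite{AGJ}, their bounds become affine invariant when the norm is the gauge of $Q$ (or of $Q-Q$) and $D$ is within a constant factor of $D_{p,Q}$.

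\section{Accelerated Methods for Quasar-Convex Functions}\label{s:upper}

\subsection{A Method with Random Coupling}
The analysis in \cite{AGJ} uses convexity twice: between the query point and $x^\star$, and between the query point and the previous iterate. Assumption \eqref{eq:quasar} replaces the first use. For the second, we move towards the prox iterate for an exponentially distributed time, which turns the required inequality into an identity in expectation. This device comes from \cite{Even21,WW23}, see also \cite{ZC24}.

The difficulty with constraints is that the random move can be too short to leave room for a feasible descent step. We avoid it by keeping, at all times, a weight at least $\tau_k$ on the current prox iterate. A similar decomposition appears in the schedule-free method of \cite{Def24}.

Given a horizon $T\geq1$, set
\begin{gather*}
r=(D/T)^{1/p},\qquad \lambda=\frac{\mu\, r^{p-\sigma}}{12L(\gamma T+2)^{2-\sigma}},\qquad \tau_k=\frac{2}{\gamma k+2},\\
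A_k=\lambda(\gamma k+2+\gamma)(\gamma k+2+2\gamma),\qquad a_0=A_0,\qquad a_k=\tau_kA_{k-1}\quad(k\geq1),
\end{gather*}
so that $A_k=(1+\gamma\tau_k)A_{k-1}$. In Algorithm~\ref{alg:rand} we write $g_k=\nabla f(x_k)$ and $\Phi_k(u)=\Psi(u)+\sum_{i=0}^ka_i\ip{g_i}{u}$.

\begin{algorithm}[ht]
\caption{Accelerated method with random coupling.\label{alg:rand}}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$.
\STATE $y_0=z_0=\argmin_Q\Phi_0$.
\FOR{$k=1,\ldots,T$}
\STATE Draw an independent exponential variable $t_k$ with mean $\tau_k$.
\STATE $x_k=z_{k-1}+e^{-t_k}(y_{k-1}-z_{k-1})$.
\STATE $z_k=\argmin_Q\Phi_k$.
\STATE $y_k=x_k+\tau_k(z_k-z_{k-1})$.
\ENDFOR
\RETURN $y_T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feas}
All iterates of Algorithm~\ref{alg:rand} lie in $Q$. With $d_k=z_k-z_{k-1}$, we have $\ip{g_k}{d_k}\leq0$ and
\[
\sum_{k=0}^Ta_k\ip{g_k}{z_k-x^\star}\leq D-\mu\sum_{k=1}^T\|d_k\|^p.
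\]
\end{lemma}
\begin{proof}
We show by induction that $y_k\in\tau_kz_k+(1-\tau_k)Q$, which is true for $k=0$. Since $\tau_k\leq\tau_{k-1}$, the convex set $\tau_kz_{k-1}+(1-\tau_k)Q\subset Q$ contains both $y_{k-1}$ and $z_{k-1}$. It therefore contains $x_k$, and adding $\tau_kd_k$ completes the induction.

By \eqref{eq:growth},
\[
\Phi_k(z_k)\geq\Phi_{k-1}(z_{k-1})+\mu\|d_k\|^p+a_k\ip{g_k}{z_k}.
\]
Comparing with $\Phi_k(z_k)\leq\Phi_k(z_{k-1})$ gives $\ip{g_k}{d_k}\leq0$. Summing over $k$ and using $\Phi_T(z_T)\leq\Phi_T(x^\star)$ gives the last claim.
\end{proof}

\begin{theorem}\label{th:rand}
For every $f\in\mathcal F^\sigma_\gamma(Q,L)$, Algorithm~\ref{alg:rand} makes $T+1$ oracle calls and
\[
\E f(y_T)-f^\star\leq C\,\frac{L\,D^{\sigma/p}}{\gamma^\sigma\,T^{\nu}}.
\]
\end{theorem}
\begin{proof}
Let $\delta_k=\E f(y_k)-f^\star$, $e_k=\E f(x_k)-f^\star$ and $\rho_k=L\tau_k^\sigma\E\|d_k\|^\sigma$. Condition on the past and let $F(t)=f(z_{k-1}+e^{-t}(y_{k-1}-z_{k-1}))$. Integration by parts gives $\E F(t_k)-F(0)=\tau_k\E F'(t_k)$, hence
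\[
e_k-\delta_{k-1}=\tau_k\E\ip{g_k}{z_{k-1}-x_k}.
\]
By \eqref{eq:taylor}, $\delta_k\leq e_k+\tau_k\E\ip{g_k}{d_k}+\rho_k$. In particular $e_k\geq\delta_k-\rho_k$ by Lemma~\ref{lem:feas}. Adding the two relations and using \eqref{eq:quasar} at $x_k$,
\[
\delta_k-\delta_{k-1}\leq\tau_k\E\ip{g_k}{z_k-x^\star}-\gamma\tau_ke_k+\rho_k
\leq\tau_k\E\ip{g_k}{z_k-x^\star}-\gamma\tau_k\delta_k+2\rho_k.
\]
Multiplying by $A_{k-1}$ yields
\[
A_k\delta_k-A_{k-1}\delta_{k-1}\leq a_k\E\ip{g_k}{z_k-x^\star}+2A_{k-1}\rho_k.
\]
We have $A_{k-1}\tau_k^\sigma\leq6\lambda(\gamma T+2)^{2-\sigma}$, so
\[
2A_{k-1}\rho_k\leq\mu r^{p-\sigma}\E\|d_k\|^\sigma\leq\mu r^p+\mu\E\|d_k\|^p.
\]
Two applications of \eqref{eq:taylor} at $x_0$ give $\delta_0\leq\ip{g_0}{z_0-x^\star}+2LR^\sigma$, and $A_0\leq12\lambda$. Summing over $k$ and using Lemma~\ref{lem:feas}, the terms $\E\|d_k\|^p$ cancel and
\[
A_T\delta_T\leq D+\mu Tr^p+2\mu r^{p-\sigma}R^\sigma\leq CD.
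\]
Finally $A_T\geq\lambda(\gamma T+2)^2\geq c\,r^{p-\sigma}(\gamma T)^\sigma/L$, and the value of $r$ gives the bound.
\end{proof}

\subsection{An Adaptive Deterministic Method}
Our second method maintains a point $y$ and a set $K$ of candidate solutions. At each step it either decreases $f(y)$, or removes from $K$ a ball around the minimizer of $\Psi$ on $K$. For convex problems, this alternation between descent and cuts goes back to level methods \cite{LNN95}, and is used with uniformly convex selectors and with acceleration in \cite{MG26,MBGM}. Without convexity, a failed descent step does not by itself produce a cut. We find one by bisection, in the spirit of \cite{HSS}, but over nested cones of feasible points rather than along a line.

\begin{algorithm}[ht]
\caption{Search$(y,z,r,s,\tau)$, with $y,z\in Q$ and $\tau\leq1$. The point $y$ is updated in place.\label{alg:search}}
\begin{algorithmic}[1]
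\STATE $B=\{u\in Q:\|u-z\|\leq r\}$, $j=0$.
\LOOP
\STATE If $\ip{\nabla f(y)}{u-y}>-s$ for all $u\in B$, return \textsc{cut}.
\STATE $t=2^{-j}\tau$, \ $h=1-e^{-t}$, \ $\kappa_j=\frac12-\frac1{2(j+2)}$, \ $x=y+h(z-y)$.
\STATE Pick $u\in\argmin_{v\in B}\ip{\nabla f(x)}{v}$ and let $y'=y+h(u-y)$.
\IF{$f(y')>f(y)-\kappa_jst$}
\STATE Reject $y'$ and set $j=j+1$.
\ELSE
\STATE Accept $y'$ and set $y=y'$. If $j=0$, return \textsc{descent}.
\STATE If this is the second acceptance with the current $j$, return \textsc{shorten}.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} never increases $f(y)$, and stops after at most $C\log(2+LR^\sigma/s)$ oracle calls. If it returns \textsc{descent}, it has made at most three calls and $f(y)$ has decreased by at least $s\tau/4$. If it returns \textsc{shorten}, then $Lr^\sigma\tau^{\sigma-1}\geq cs$.
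\end{lemma}
\begin{proof}
The claims on monotonicity and on \textsc{descent} are immediate. Two applications of \eqref{eq:taylor} at $x$, with the choice of $u$ and $h\leq t$, show that every trial point satisfies
\begin{equation}\label{eq:nearopt}
f(y')\leq\min_{v\in B}f(y+h(v-y))+2L\,(t\min\{r,R\})^\sigma.
\end{equation}
If the test in line 3 fails, some $v\in B$ has $\ip{\nabla f(y)}{v-y}\leq-s$, so $f(y')\leq f(y)-hs+3L(tR)^\sigma$. When $t\leq1/2$ we have $h\geq3t/4$, so the trial is accepted as soon as $t\leq1/2$ and $12LR^\sigma t^{\sigma-1}\leq s$. Hence $j\leq C\log(2+LR^\sigma/s)$, and there are at most two trials for each $j$.

Suppose the search returns \textsc{shorten} at level $j\geq1$, with step $t$. The trial with step $2t$ was rejected at some point $y$, and two steps were then accepted starting from $y$. As $B$ is convex, they lead to a point $y+(1-e^{-2t})(v-y)$ with $v\in B$, whose value is at most $f(y)-2\kappa_jst$. Applying \eqref{eq:nearopt} to the rejected trial gives
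\[
2(\kappa_j-\kappa_{j-1})st<2L(2tr)^\sigma,
\qquad\mbox{hence}\qquad
Lr^\sigma\tau^{\sigma-1}>\frac{2^{j(\sigma-1)}}{8(j+1)(j+2)}\,s\geq cs.\qedhere
\]
\end{proof}

\begin{algorithm}[ht]
\caption{Adaptive accelerated method.\label{alg:det}}
\begin{algorithmic}[1]
\REQUIRE $x_0\in Q$.
\STATE Pick $y\in\argmin_{u\in Q}\ip{\nabla f(x_0)}{u}$ and let $s=\max_{u\in Q}\ip{\nabla f(y)}{y-u}$. If $s=0$, return $y$.
\LOOP
\STATE Start a \emph{phase}: $K=Q$, $m=1$.
\WHILE{$K\neq\emptyset$}
\STATE Start a \emph{round}: $r=(D/m)^{1/p}$, $\tau=1$.
\REPEAT
\STATE Let $z=\argmin_K\Psi$ and run Search$(y,z,r,s,\tau)$.
\STATE On \textsc{cut}, set $K=\{u\in K:\ip{\nabla f(y)}{u-y}\leq-s\}$. On \textsc{shorten}, set $\tau=\tau/2$.
\UNTIL{$K=\emptyset$, or this round has produced at least $m\log(2m)$ descents}
\STATE $m=2m$.
\ENDWHILE
\STATE $s=s/2$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
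Let $f\in\mathcal F^\sigma_\gamma(Q,L)$, $\varepsilon>0$ and $W=LD^{\sigma/p}/(\gamma^\sigma\varepsilon)$. The iterate of Algorithm~\ref{alg:det} satisfies $f(y)-f^\star\leq\varepsilon$ after at most
\[
C\,(1+W)^{1/\nu}\log^{\theta}(2+W)\quad\mbox{oracle calls,}\qquad\mbox{where }\theta=\frac{\sigma}{p\nu}<1.
\]
The bound holds simultaneously for all $(\sigma,L,\gamma)$ such that $f\in\mathcal F^\sigma_\gamma(Q,L)$.
\end{theorem}
\begin{proof}
The initial point satisfies $\ip{\nabla f(x_0)}{y-u}\leq0$ on $Q$. Hence initially $s\leq LR^\sigma$ and, by \eqref{eq:taylor}, $f(y)-f^\star\leq2LR^\sigma$. By \eqref{eq:quasar} we also have $f(y)-f^\star\leq s/\gamma$.

When a phase ends, $x^\star$ has been removed from $K$. Some earlier iterate $w$ thus had $\ip{\nabla f(w)}{w-x^\star}<s$, so $f(y)-f^\star\leq f(w)-f^\star<s/\gamma$. We therefore only need to count the phases with $s>\gamma\varepsilon/2$, and throughout the phase with parameter $s$,
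\[
f(y)-f^\star\leq 2sI_s,\qquad I_s\triangleq\min\{1/\gamma,\,LR^\sigma/s\}.
\]

Fix a phase. Let $W_s=LD^{\sigma/p}/(\gamma^{\sigma-1}s)\geq c$ and $\ell_s=\log(2+W_s)$, and consider the round with parameter $m$. A cut removes all of $B$ from $K$. By \eqref{eq:growth}, it either empties $K$ or increases $\min_K\Psi$ by at least $\mu r^p=\mu D/m$, so there are at most $Cm$ cuts. By Lemma~\ref{lem:search}, throughout the round
\begin{equation}\label{eq:tau}
\tau=1\qquad\mbox{or}\qquad\tau^{\sigma-1}\geq cs/(Lr^\sigma),
\end{equation}
so \textsc{shorten} occurs at most $C\ell_s$ times. The round thus costs at most $C(m\ell_s+\ell_s^2+m\log(2m))$ calls.

If the round ends with $K\neq\emptyset$, its descents show that $m\log(2m)\leq8I_s/\tau$ for the final value of $\tau$. We claim that this implies
\begin{equation}\label{eq:m}
m^\nu\log^{\sigma-1}(2m)\leq CW_s.
\end{equation}
In the second case of \eqref{eq:tau}, raise the inequality to the power $\sigma-1$ and use $I_s\leq1/\gamma$ and $r^\sigma=(D/m)^{\sigma/p}$. In the first case, the left side of \eqref{eq:m} is at most $CI_s^{\sigma-1}I_s^{\sigma/p}\leq C\gamma^{1-\sigma}LR^\sigma/s$, because $\sigma\leq p$ and $LR^\sigma/s\geq1$.

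By \eqref{eq:m}, every round of the phase has $m\leq CW_s^{1/\nu}\ell_s^{-(\sigma-1)/\nu}$. Since $m$ doubles from round to round and $1-(\sigma-1)/\nu=\theta$, the phase costs at most $CW_s^{1/\nu}\ell_s^\theta$ calls. Finally, $W_s$ doubles from phase to phase and stays below $2W$.
\end{proof}

\section{Lower Bounds on Arbitrary Feasible Sets}\label{s:lower}
In this section we normalize so that $\max_{x\in Q}\|x\|=1$. We write $\mathcal E_\gamma(T)$ for the least worst-case error over $\mathcal F^\sigma_\gamma(Q,1)$ of a deterministic method that makes $T$ oracle calls and returns a point of $Q$. Theorem~\ref{th:det} gives
\begin{equation}\label{eq:upper}
\mathcal E_\gamma(T)\leq C\,\frac{(D_{p,Q}\log(2T))^{\sigma/p}}{\gamma^\sigma T^\nu},\qquad T\geq1,
\end{equation}
where small values of $T$ are covered by the initial point of Algorithm~\ref{alg:det}.

\subsection{A Resisting Oracle}
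We measure the size of $Q$ by the sequential fat-shattering dimension of \cite{RST15}, with the following normalization.

\begin{definition}
For $\alpha>0$, an $\alpha$-tree is a complete binary tree with a pair $(g_v,\beta_v)$, $\|g_v\|_*\leq1$, at each internal node $v$ and a point of $Q$ at each leaf, such that the leaves $x$ below the right child of $v$ satisfy $\ip{g_v}{x}\geq\beta_v+\alpha$, and those below its left child satisfy $\ip{g_v}{x}\leq\beta_v-\alpha$. We write $\dim_\alpha(Q)$ for the largest depth of an $\alpha$-tree.
\end{definition}

We also need a smooth maximum that ignores small entries. The following is a form of the local smoothing in \cite{GN15}. Fix $N\geq2$, let $q=1+1/\log(3N)$, and for a vector $z$ with at most $N$ entries define
\[
\smax_\eta(z)=\max\left\{\ip{\pi}{z}-\tfrac\eta2\|\pi\|_q^2:\ \pi\geq0,\ \textstyle\sum_i\pi_i=1\right\},\qquad\smin_\eta(z)=-\smax_\eta(-z).
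\]

\begin{lemma}\label{lem:smax}
We have $\max_iz_i-\eta/2\leq\smax_\eta(z)\leq\max_iz_i$. The gradient of $\smax_\eta$ is the maximizer $\pi$. It vanishes on entries smaller than $\max_iz_i-\eta$, and it is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant $e^2\log(3N)/\eta$. Appending entries to $z$ cannot decrease $\smax_\eta(z)$, and leaves it unchanged if the new maximizer vanishes on them.
\end{lemma}
\begin{proof}
On the simplex, the partial derivatives of $\frac12\|\pi\|_q^2$ lie in $[0,1]$. Moving mass from an entry below $\max_iz_i-\eta$ to a largest entry therefore increases the objective. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex for $\|\cdot\|_q$, and $\|\cdot\|_1\leq e\|\cdot\|_q$, so the Lipschitz bound follows by conjugacy. The other claims are immediate.
\end{proof}

The classical hard functions are maxima of affine pieces, one per query. Each new piece must lie below the previous answers at all previous queries at once, which is hard to arrange in a general norm. Under \eqref{eq:quasar} we may use a minimum of affine functions instead, and handle each previous query separately.

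\begin{lemma}\label{lem:rays}
Let $\alpha\in(0,1]$ and suppose $\dim_\alpha(Q)\geq N\lceil\log_2(6N/\alpha)\rceil$. Given points $x_1,\ldots,x_N\in Q$, there are vectors $g_{ts}$ for $s\leq t$, depending only on $x_1,\ldots,x_t$, and a point $x^\star\in Q$, such that
\[
\|g_{ts}\|_*=1,\qquad\ip{g_{ts}}{x_s-x_t}\leq0,\qquad\ip{g_{ts}}{x^\star-x_t}\leq-\alpha/2.
\]
\end{lemma}
\begin{proof}
We walk down an $\alpha$-tree by $b=\lceil\log_2(6N/\alpha)\rceil$ levels per point, and let $x^\star$ be a leaf below the final node. At time $t$, consider the rays $\{x_t+\kappa(x_t-x_s):\kappa\geq0\}$ for $s\leq t$, some of which may be single points. Each meets the ball of radius two in a segment of length at most three. These segments have an $\alpha/2$-net with at most $5N/\alpha<2^b$ points.

Send each net point $z$ down $b$ levels from the current node, going right at $v$ when $\ip{g_v}{z}\geq\beta_v$ and left otherwise. Some descendant at depth $b$ is reached by no net point, and we move there. Let $K$ be the convex hull of the leaves below it. The node where the path of $z$ leaves ours shows that $z$ is at distance at least $\alpha$ from $K$. Hence every ray is at distance at least $\alpha/2$ from $K$.

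By separation, for each $s$ there is a unit functional $g_{ts}$ whose infimum on the ray is at least $\max_{u\in K}\ip{g_{ts}}{u}+\alpha/2$. It is bounded below on the ray, so $\ip{g_{ts}}{x_t-x_s}\geq0$. The last inequality holds because $x^\star\in K$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $T\geq1$, $N=T+1$, $\alpha\in(0,1]$, and suppose $\dim_\alpha(Q)\geq N\lceil\log_2(6N/\alpha)\rceil$. Then for every $\gamma\in(0,1]$,
\[
\mathcal E_\gamma(T)\geq\frac{c\,\alpha^\sigma}{(1+\gamma^\sigma T^{\sigma-1})\log^3(2T/\alpha)}.
\]
\end{theorem}
\begin{proof}
Let $x_1,\ldots,x_T$ be the queries of a deterministic method and $x_N$ its output. We build a function $f$ whose restriction to a neighborhood of $x_t$ depends only on $x_1,\ldots,x_t$. The answers can then be generated online, and they are consistent with $f$.

\emph{Pieces.} Split $\{1,\ldots,N\}$ into consecutive nonempty epochs $J_1,\ldots,J_E$ of length at most $m=\lceil N/E\rceil$, where $E\leq N$ is chosen below. If $t$ is the $i$-th index of its epoch, use Lemma~\ref{lem:rays} to set
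\[
h_{ts}(x)=1-\frac{i}{4m}+\frac2\alpha\ip{g_{ts}}{x-x_t},\qquad\psi_t=\min_{s\leq t}h_{ts}.
\]
Then $h_{ts}(x^\star)\leq0$ and $\psi_t(x_t)\geq3/4$, and
\begin{equation}\label{eq:hidden}
\psi_{t'}(x_t)\leq h_{t't}(x_t)\leq\psi_t(x_t)-\frac1{4m}\qquad\mbox{for $t'>t$ in the same epoch.}
\end{equation}
For an index set $J$, let
\[
H_{J,\eta}=\smax_\eta\Big(\big(\smin_\eta(h_{t1},\ldots,h_{tt})\big)_{t\in J}\Big).
\]
By Lemma~\ref{lem:smax}, $H=H_{J,\eta}$ is within $\eta/2$ of $\max_{t\in J}\psi_t$, and $\nabla H(x)$ is a convex combination of gradients of pieces with $h_{ts}(x)\geq H(x)-2\eta$. As $h_{ts}(x^\star)\leq0$, this gives
\begin{equation}\label{eq:aim}
\ip{\nabla H(x)}{x-x^\star}\geq H(x)-2\eta.
\end{equation}
Moreover $\nabla H$ is bounded by $2/\alpha$ and Lipschitz with constant $C\log(3N)/(\alpha^2\eta)$, so
\begin{equation}\label{eq:holderH}
\|\nabla H(x)-\nabla H(y)\|_*\leq C\alpha^{-\sigma}\eta^{1-\sigma}\log(3N)\,\|x-y\|^{\sigma-1}.
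\end{equation}
Let $F_k=H_{J_k,1/(32m)}$. By \eqref{eq:hidden} and Lemma~\ref{lem:smax}, if $t\in J_k$ then near $x_t$ the function $F_k$ does not depend on the indices after $t$. Finally, put $\Lambda=\log(1+36/\alpha^2)$, and let $c_0$ be the absolute constant fixed in \eqref{eq:c0} below.

\emph{Case $\gamma>c_0/\Lambda$.} Take $E=1$ and $f=\varphi(F_1-1/4)$, where $\varphi(0)=0$ and $\varphi'(u)=\min\{u_+,1\}$. Then $f\geq0$, $f(x^\star)=0$ and $f(x_N)\geq c$. With $u=F_1(x)-1/4$, inequality \eqref{eq:aim} gives
\[
\ip{\nabla f(x)}{x-x^\star}\geq u\varphi'(u)\geq\varphi(u),
\]
so $f$ is star-convex. By \eqref{eq:holderH}, the H\"older constant of $\nabla f$ is at most $C\alpha^{-\sigma}N^{\sigma-1}\log(3N)$, which in this case is at most
\begin{equation}\label{eq:L}
C\alpha^{-\sigma}\left(1+(\Lambda\gamma)^\sigma N^{\sigma-1}\right)\log(3N).
\end{equation}

\emph{Case $\gamma\leq c_0/\Lambda$.} Take $E=\min\{\lfloor c_0/(\Lambda\gamma)\rfloor,N\}$. Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. Let $\xi(u)=\log(1+u_+^2)/\Lambda$. Since $F_k\leq6/\alpha$ on $Q$, we have $\xi(F_k)\in[0,1]$ there. Define
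\[
G_k=H_{J_1\cup\cdots\cup J_k,\,1/32},\qquad w_0=0,\qquad w_k=\chi(G_k),
\]
so that $0=w_0\leq w_1\leq\cdots\leq w_E\leq1$, and let
\[
f=w_E+\frac1E\sum_{k=1}^E\big(w_k+(w_k-w_{k-1})\,\xi(F_k)\big).
\]
On $Q$ we have $0\leq f\leq3w_E$, and $f(x^\star)=0$. If $t\in J_k$, then $w_k=\cdots=w_E=1$ near $x_t$. Hence $f$ does not depend on the indices after $t$ there, and $f(x_N)\geq1$.

We now check \eqref{eq:quasar}. In $\nabla f$, the coefficient of each $\nabla w_k$ is nonnegative, because $1+\xi(F_k)-\xi(F_{k+1})\geq0$ for $k<E$. Also $\ip{\nabla w_k(x)}{x-x^\star}\geq0$ by \eqref{eq:aim}, since $\chi'$ vanishes below $1/4$.

Suppose $w_k(x)>w_{k-1}(x)$. Then $G_k(x)>1/4$, and the maximizer defining $G_k(x)$ charges some $t\in J_k$. Thus $\psi_t(x)\geq1/4-3/64$ and $F_k(x)\geq3/16$. By \eqref{eq:aim},
\[
\xi'(F_k)\ip{\nabla F_k(x)}{x-x^\star}\geq\frac{2F_k(F_k-1/16)}{\Lambda(1+F_k^2)}\geq\frac{1}{25\Lambda}.
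\]
Summing over $k$ gives, with $c_0=1/75$,
\begin{equation}\label{eq:c0}
\ip{\nabla f(x)}{x-x^\star}\geq\frac{w_E(x)}{25\Lambda E}\geq\frac{c_0}{\Lambda E}\,f(x)\geq\gamma f(x).
\end{equation}

It remains to bound the H\"older constant. The functions $w_k$, $\chi'(G_k)$, $\xi(F_k)$ and $\xi'(F_k)$ are bounded and $C/\alpha$-Lipschitz on $Q$, hence H\"older with exponent $\sigma-1$ and constant $C\alpha^{1-\sigma}$. Expand $\nabla f(x)-\nabla f(y)$ by the product rule. The differences of the gradients $\nabla F_k$ only appear in the term
\[
\frac1E\sum_k(w_k(x)-w_{k-1}(x))\,\xi'(F_k(x))\,(\nabla F_k(x)-\nabla F_k(y)).
\]
The weights $w_k-w_{k-1}$ are nonnegative and sum to at most one, so by \eqref{eq:holderH} this term contributes at most $C\alpha^{-\sigma}\log(3N)\,m^{\sigma-1}/E$. All other terms together contribute at most $C\alpha^{-\sigma}\log(3N)$. Either $m=1$, or $E\geq c_0/(2\Lambda\gamma)$ and $m^{\sigma-1}/E\leq2N^{\sigma-1}/E^\sigma$. So the bound \eqref{eq:L} holds again.

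In both cases, dividing $f$ by \eqref{eq:L} gives a member of $\mathcal F^\sigma_\gamma(Q,1)$ with the stated error at $x_N$. The divisor is known in advance, so it can be applied to the answers as they are generated.
\end{proof}

\subsection{From Trees to Prox Functions}
To compare Theorem~\ref{th:lower} with \eqref{eq:upper}, we show that a body without deep trees has a good prox. Building uniformly convex functions from martingales is the method of Pisier \cite{Pis75}, applied to online learning in \cite{SST11}. The version below keeps the exponent $p$ and pays a polylogarithmic factor in $n$.

Let $\mathfrak R_T$ be the supremum of $\E\max_{x\in Q}\frac1T\sum_{i=1}^T\epsilon_i\ip{g_i}{x}$, where the $\epsilon_i$ are independent random signs and each $g_i$ is a function of $\epsilon_1,\ldots,\epsilon_{i-1}$ with $\|g_i\|_*\leq1$. The sequential chaining and covering bounds of \cite{RST15} give, for every $\eta\in(0,1)$,
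\begin{equation}\label{eq:dudley}
\mathfrak R_T\leq4\eta+\frac{12}{\sqrt T}\int_\eta^1\sqrt{\dim_{\beta/2}(Q)\,\log(2eT/\beta)}\;d\beta.
\end{equation}

For the rest of this section $Q=-Q$. We write $\|\cdot\|_Q\geq\|\cdot\|$ for the gauge of $Q$, and
\[
S\triangleq\sup_{\alpha>0}\ \alpha^p\dim_\alpha(Q).
\]
The leaves of an $\alpha$-tree are $2\alpha$-separated in $\|\cdot\|_Q$, so comparing volumes gives
\begin{equation}\label{eq:vol}
\dim_\alpha(Q)\leq n\log_2(1+1/\alpha)\leq2n/\alpha.
\end{equation}
Since $\dim_1(Q)\geq1$ and $\dim_\alpha(Q)=0$ for $\alpha>1$, we have $1\leq S\leq2n$.

\begin{proposition}\label{prop:prox}
$D_{p,Q}\leq CS\log^4(2n)$.
\end{proposition}
\begin{proof}
Let $a\in(0,1]$. Taking $\eta=a/32$ in \eqref{eq:dudley} and using $\dim_{\beta/2}(Q)\leq S(2/\beta)^p$, we find $T\leq CSa^{-p}\log^3(2n/a)$ with $\mathfrak R_T\leq a/4$.

Consider a finite dyadic martingale $M_i=M_{i-1}+\epsilon_iu_i$ with values in $2Q$ and final value $M$. Let $N_a$ be the number of steps with $\|u_i\|\geq a$. At the first $T$ such steps let $g_i$ be a unit functional norming $u_i$, and let $g_i=0$ at all other steps. Then
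\[
aT\Pr(N_a\geq T)\leq\E\sum_i\ip{g_i}{u_i}=\E\sum_i\epsilon_i\ip{g_i}{M}\leq2T\mathfrak R_T.
\]
For the last inequality, draw the signs of the selected and unselected steps from two independent sequences, and condition on the second. So $\Pr(N_a\geq T)\leq1/2$. Restarting the argument after every $T$ such steps gives $\E N_a\leq2T$.

Now fix $a_0\in(0,1]$ with $\log(1/a_0)\leq C\log(2n)$. Summing over dyadic scales,
\[
\E\sum_i\|u_i\|^p\,\mathbf 1\{\|u_i\|\geq a_0\}\leq V\triangleq CS\log^4(2n).
\]
For $x\in2Q$, let $-\Phi(x)$ be the supremum of the left side over martingales started at $x$. Then $\Phi$ is even and $-V\leq\Phi\leq0$. Joining two martingales by a first step shows that
\begin{equation}\label{eq:mid}
\tfrac12\Phi(x+u)+\tfrac12\Phi(x-u)\geq\Phi(x)+\|u\|^p\,\mathbf 1\{\|u\|\geq a_0\},\qquad x\pm u\in2Q.
\end{equation}
Being bounded and midpoint convex, $\Phi$ is convex and continuous in the interior of $2Q$.

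We next remove the indicator from \eqref{eq:mid}. By John's theorem, there is a Euclidean norm with $|x|\leq\|x\|_Q\leq\sqrt n\,|x|$.

If $p>2$, take $a_0=n^{-1/(p-2)}$. Then $\|u\|<a_0$ implies $\|u\|^p\leq|u|^2$, so $\Psi_0=\Phi+|\cdot|^2$ satisfies \eqref{eq:mid} on $Q$ without the indicator.

If $p=2$, note that $\Phi\geq-4n$, since $\E\sum_i|u_i|^2\leq4$. Let $\tilde\Phi$ be $\Phi$ convolved three times with the uniform density on $Q/4$. A shift by $v$ changes this density by at most $4n\|v\|_Q$ in $L_1$. The Hessian of $\tilde\Phi$ is therefore Lipschitz for $\|\cdot\|_Q$, with constant $(4n)^4$, in the interior of $\frac54Q$. The function $\tilde\Phi$ inherits \eqref{eq:mid}, whose last term is at least $\|u\|^2-a_0^2$. So for $x\in Q$, $\|v\|_Q=1$ and $0<h<1/4$,
\[
\tfrac12\nabla^2\tilde\Phi(x)[v,v]\geq\|v\|^2-(a_0/h)^2-(4n)^4h.
\]
With $h=1/(512n^5)$ and $a_0=h/\sqrt{2n}$, the two error terms add up to $1/n\leq|v|^2$. Hence $\Psi_0=\tilde\Phi+|\cdot|^2$ satisfies \eqref{eq:mid} on $Q$ without the indicator.

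In both cases, for $g\in\partial\Psi_0(x)$ we have $\Psi_0(\frac{x+y}2)\geq\Psi_0(x)+\frac12\ip{g}{y-x}$, and therefore
\[
\Psi_0(y)\geq\Psi_0(x)+\ip{g}{y-x}+2^{1-p}\|y-x\|^p.
\]
So $2^{p-1}\Psi_0$ is $p$-uniformly convex, with variation at most $2^{p-1}(V+1)$.
\end{proof}

We can now show that the constant in \eqref{eq:upper} is essentially the best one on every body.

\begin{theorem}\label{th:opt}
For every symmetric convex body $Q\subset\reals^n$, every norm with $\max_{x\in Q}\|x\|=1$ and every $p\in[2,\infty)$, there is a horizon $1\leq T\leq8n^2$ such that, for all $\sigma\in(1,2]$ and all $\gamma\in(0,1]$ with $\gamma^\sigma T^{\sigma-1}\geq1$,
\[
\mathcal E_\gamma(T)\geq\frac{c}{\log^8(2n)}\cdot\frac{D_{p,Q}^{\sigma/p}}{\gamma^\sigma T^\nu}.
\]
In particular, this always applies to star-convex functions.
\end{theorem}
\begin{proof}
Choose $\alpha$ such that $d=\dim_\alpha(Q)$ satisfies $\alpha^pd\geq S/2\geq1/2$. By \eqref{eq:vol}, $\alpha\geq1/(4n)$ and $d\leq8n^2$. Let $b=\lceil\log_2(6d/\alpha)\rceil\leq C\log(2n)$.

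If $d\geq2b$, take $T=\lfloor d/b\rfloor-1\geq d/(3b)$. Theorem~\ref{th:lower} applies and gives
\[
\gamma^\sigma T^\nu\mathcal E_\gamma(T)\geq\frac{c\,(\alpha^pT)^{\sigma/p}}{\log^3(2n)}\geq\frac{c\,S^{\sigma/p}}{\log^4(2n)}.
\]
Proposition~\ref{prop:prox} and $\sigma\leq p$ then give the result.

If $d<2b$, then $S\leq C\log(2n)$, so $D_{p,Q}\leq C\log^5(2n)$. Take $T=1$, which forces $\gamma=1$. It suffices to show that $\mathcal E_1(1)\geq c$. Pick a unit functional $g$ mapping $Q$ onto $[-1,1]$, with $\ip{g}{x_1}\leq0$ at the only query. The convex functions $-u$ and $-u+2(u-1/4)_+^2$ of $u=\ip{g}{x}$ agree near $x_1$, and their gradients have bounded H\"older constants. They are minimized at $u=1$ and $u=1/2$ respectively, so any output has error at least $c$ on one of them.
\end{proof}

For the gauge norm, $D_{2,Q}$ and $\Delta_Q$ agree up to absolute constants \cite{JN08,AGJ}. Theorems~\ref{th:rand}, \ref{th:det} and \ref{th:opt} then give the following counterpart of the first main result of \cite{AGJ}.

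\begin{corollary}
Let $Q\subset\reals^n$ be a symmetric convex body, and consider star-convex functions whose gradient is $L_Q$-Lipschitz for $\|\cdot\|_Q$. After $T$ oracle calls, Algorithm~\ref{alg:rand} has expected error $O(L_Q\Delta_Q/T^2)$ and Algorithm~\ref{alg:det} has error $O(L_Q\Delta_Q\log(2T)/T^2)$. Conversely, if deterministic methods guarantee error $L_Q\Gamma/T^2$ on this class for all $T$, then $\Gamma\geq c\,\Delta_Q/\log^8(2n)$.
\end{corollary}

\section{Bounds on $\ell_p$ Balls}\label{s:lp}
Theorem~\ref{th:opt} gives a matching bound at one horizon. On $\ell_p$ balls the bounds match over a whole range of horizons. Let $Q$ be the unit ball of $\|\cdot\|=\|\cdot\|_q$, with $1\leq q<\infty$, and let $p=\max\{q,2\}$.

\subsection{Upper Bounds}
The prox functions in \cite{AGJ} give $D_{p,Q}\leq C$ for $q\geq2$, and $D_{2,Q}\leq C\min\{1/(q-1),\log(2n)\}$ for $q<2$. For fixed $q>1$, Algorithm~\ref{alg:rand} therefore has expected error $O(L\gamma^{-\sigma}T^{-\nu})$, with no dependence on $n$.

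\subsection{Lower Bounds}
For $q\geq2$ and $k\leq n$, the points $k^{-1/q}\sum_{i\leq k}\pm e_i$ and the coordinate functionals form a $k^{-1/q}$-tree of depth $k$.

For $q<2$ we use a theorem of Bourgain and Szarek \cite{BS88}: every $n$-dimensional normed space contains at least $n/2$ vectors $v_i$ such that
\[
\max_i|t_i|\leq\Big\|\sum_it_iv_i\Big\|\leq C\Big(\sum_it_i^2\Big)^{1/2}
\]
for all scalars $t_i$. For $k\leq n/2$, the points $(C\sqrt k)^{-1}\sum_{i\leq k}\pm v_i$ and Hahn--Banach extensions of the coordinate functionals then form a $(C\sqrt k)^{-1}$-tree of depth $k$.

Taking $k$ of order $T\log(2T)$ in Theorem~\ref{th:lower} gives, in both cases,
\[
\mathcal E_\gamma(T)\geq\frac{c}{\gamma^\sigma T^\nu\log^4(2T)}
\qquad\mbox{whenever}\quad T\log(2T)\leq cn\quad\mbox{and}\quad\gamma^\sigma T^{\sigma-1}\geq1.
\]
In this range, the dependence of \eqref{eq:upper} on both $T$ and $\gamma$ is optimal up to logarithms.

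\section{Conclusion}
The affine invariant bound of \cite{AGJ} only needs the convexity inequality towards a single minimizer. Under this weaker assumption, the variation of the best prox function is, up to logarithms, the best constant that a deterministic method can achieve on any given symmetric body.

The results have three limits. The hard functions of Section~\ref{s:lower} are not convex, so Theorem~\ref{th:opt} makes no claim about the convex subclass. They are also built against deterministic methods, and we do not know whether the factor $\log^\theta$ in Theorem~\ref{th:det} can be removed without randomization. Finally, our bounds count oracle calls. Algorithm~\ref{alg:rand} needs only one prox step per call, but Algorithm~\ref{alg:det} minimizes $\Psi$ over an intersection of $Q$ with halfspaces, and a near optimal prox need not be efficiently computable.

\end{document}
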